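# TWO LOWER BOUNDS FOR ADAPTIVE MULTIPRECONDITIONING IN BALANCING DOMAIN DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article proves two lower bounds, in exact arithmetic and with zero initial guess, for adaptive multipreconditioned conjugate gradients applied to balancing domain decomposition with $N$ subdomains. The first concerns diffusion in a three-layer strip, with contrast and inverse mesh size at least of order $N^2$. On a nonempty open set of right-hand sides, every rule for selecting or grouping the local contributions to the preconditioned residual needs at least order $N$ iterations to halve the error. On the same problem, the GenEO coarse space has at most two vectors per subdomain and gives a convergence factor below $1/10$. The second bound separates the two adaptive tests of Spillane. On a ladder network, the local test needs order $N$ iterations for all right-hand sides in a ball with radius of order $N^{-6}$. For almost all of them, the global test returns the exact solution in two iterations.

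**Key words.** conjugate gradient, multipreconditioning, balancing domain decomposition, GenEO, lower bounds

**AMS subject classifications.** 65F10, 65N30, 65N55

## 1. Introduction

A symmetric positive definite system $\mathbf A\mathbf x_*=\mathbf b$ is considered, together with a preconditioner $\mathbf H=\sum_{s=1}^N\mathbf H^s$ that has one term per subdomain. The multipreconditioned conjugate gradient algorithm (MPCG) [3] uses each contribution $\mathbf H^s\mathbf r$ to the preconditioned residual as a separate search direction. In substructuring, the same idea underlies Simultaneous FETI [9, 4].

Since $N$ directions per iteration are expensive, Spillane [12] introduced a test, the $\tau$-test, that decides when to use them. Its global version selects all contributions or none. Its local version decides for each subdomain separately. The aim is to obtain, without solving eigenvalue problems, the robustness that the GenEO coarse space [13] gives to balancing domain decomposition (BDD) [7].

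It is proven in [12] that the error contracts whenever the test is passed. Two questions are left to experiment. The first is whether the selected directions really do the work of GenEO, as is expected in [12, section 4.3]. The second is whether the local test is about as effective as the global one. Later work has addressed large scale performance and the grouping of contributions [2], as well as recycling [6]. No lower bound that answers either question seems to have been published.

Both questions are answered negatively here, for arbitrarily large $N$.

Theorem 3.1 concerns a finely meshed strip of $N$ square subdomains with a high-contrast layered coefficient. With GenEO, the iteration count is independent of $N$. Yet on an open set of right-hand sides, *no* selection of contributions halves the error in $(N-1)/10$ iterations. The obstruction therefore cannot be removed by a better test. On this set the global algorithm, with the usual threshold, builds a space of dimension at least $N^2/30$, whereas GenEO uses fewer than $2N$ vectors.

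Theorem 4.1 concerns a network analogue of the strip. There the local test needs more than $(N-2)/10$ iterations and the global test needs two. This holds for a wide range of thresholds, including the value $\tau=0.1$ of [12]. It survives Gaussian perturbations of the right-hand side of inverse polynomial size, so it is a smoothed lower bound in the spirit of [11].

The starting point is classical: an iteration made of local operations transports information at finite speed. This is the standard argument for coarse spaces [14] and for lower bounds in optimization [8]; see [10] for a recent discussion. For MPCG the argument covers only a null set of right-hand sides, and it does not extend by continuity. Indeed, an arbitrarily small local residual produces a full search direction, and Lemma 2.3 shows that this can destroy the bound completely. The new work lies in making the bounds stable under perturbation. For the first theorem this is done with a matrix-valued form of the classical relation between conjugate gradients and moments [5]. For the second, it is shown that the coarse correction of BDD can hide difficult subdomains from the local test.

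The article is organized as follows. Section 2 recalls the algorithms and analyzes a tridiagonal model. Sections 3 and 4 each state and prove one lower bound. Section 5 lists what remains open.

## 2. Multipreconditioned conjugate gradients on a chain

### 2.1. Description of the algorithms and known results

In BDD, the operator is $\mathbf A=\sum_s\mathbf A^s$, and
$$\mathbf A^s=\mathbf R^{s\top}\mathbf S^s\mathbf R^s,\qquad \mathbf H^s=\mathbf R^{s\top}\mathbf D^s\mathbf S^{s\dagger}\mathbf D^s\mathbf R^s,\qquad \operatorname{range}(\mathbf U)=\sum_s\mathbf R^{s\top}\mathbf D^s\operatorname{Ker}(\mathbf S^s).$$
Here $\mathbf S^s$ is the local Schur complement, $\mathbf R^s$ restricts to the interface of subdomain $s$, the $\mathbf D^s$ form a partition of unity, and $\operatorname{range}(\mathbf U)$ is the natural coarse space. Multiplicity scaling is used throughout. In both examples it coincides with $k$-scaling. Arithmetic is exact and the initial guess is zero.

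> **Algorithm 1.** MPCG with an arbitrary selection.
>
> Set $V_0=\{0\}$. For $i=0,1,\dots$:
>
> 1. Let $\mathbf x_i$ be the $\mathbf A$-orthogonal projection of $\mathbf x_*$ onto $\operatorname{range}(\mathbf U)+V_i$, and let $\mathbf r_i=\mathbf b-\mathbf A\mathbf x_i$.
> 2. Choose a family $\mathcal S_i$ of subsets of $\{1,\dots,N\}$.
> 3. Set $V_{i+1}=V_i+\operatorname{span}\{\sum_{s\in\sigma}\mathbf H^s\mathbf r_i:\ \sigma\in\mathcal S_i\}$.

The sequence $(\mathcal S_i)$ is called the *selection*. For $i\ge1$, let
$$t_{i-1}=\frac{\|\mathbf x_i-\mathbf x_{i-1}\|^2_{\mathbf A}}{\langle\mathbf r_i,\mathbf H\mathbf r_i\rangle},\qquad t^s_{i-1}=\frac{\|\mathbf x_i-\mathbf x_{i-1}\|^2_{\mathbf A^s}}{\langle\mathbf r_i,\mathbf H^s\mathbf r_i\rangle}.$$
By [12, Theorems 3.1 and 3.6], the following methods are instances of Algorithm 1. In all of them every $\mathcal S_i$ contains the full set $\{1,\dots,N\}$, and $\mathcal S_0$ contains nothing else.

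- *Projected preconditioned CG* (PPCG) never adds another subset.
- The *simultaneous algorithm* adds all singletons for every $i\ge1$.
- The *global algorithm* [12, Algorithms 2 and 4] adds all singletons when $t_{i-1}<\tau$.
- The *local algorithm* [12, Algorithms 3 and 5] adds $\{s\}$ when $t^s_{i-1}<\tau$. If the denominator vanishes, then $\mathbf H^s\mathbf r_i=0$ and the decision is immaterial.

The GenEO coarse space [13] is spanned by the vectors $\mathbf R^{s\top}\mathbf p$ such that
$$(\mathbf D^s)^{-1}\mathbf S^s(\mathbf D^s)^{-1}\mathbf p=\lambda\,\mathbf R^s\mathbf A\mathbf R^{s\top}\mathbf p \tag{2.1}$$
with $\lambda$ at most a given threshold. Two standard facts are used [14]. The nonzero eigenvalues of the projected preconditioned BDD operator are at least $1$. If they are also at most $K$, then $i$ iterations of PPCG reduce the $\mathbf A$-norm of the error by at least the factor $2\big((\sqrt K-1)/(\sqrt K+1)\big)^i$.

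### 2.2. The chain

Both examples reduce to systems $Ax_*=g$ on $\mathbb R^n$ with no coarse space. The entries of $w\in\mathbb R^n$ are written $w(p)$, with $w(0)=w(n+1)=0$. The unit vectors are $e_p$, and $W_J=\operatorname{span}\{e_p:p\le J\}$. The matrices $A$ and $H=\sum_sH^s$ form a *chain with parameter* $\varepsilon>0$ under the following three assumptions.

**(A1)** The integer $n\ge200$ is a multiple of $10$, and $T:=n/10$.

**(A2)** For some $0\le\kappa\le\varepsilon+1/n$ and $0\le\kappa'\le2\varepsilon$,
$$\|w\|_A^2=\kappa\,w(1)^2+\sum_{p=1}^n\big(w(p+1)-w(p)\big)^2+2\varepsilon\sum_{p=1}^nw(p)^2+\kappa'w(n)^2 .$$

**(A3)** Each $H^s$ is symmetric, positive definite on a set of indices, and zero elsewhere. This set is $\{s-1,s\}\cap[1,n]$ if $s\le n$, and $\{n\}$ if $s>n$. For $s\le n-1$,
$$4\varepsilon(2+\varepsilon)\langle r,H^sr\rangle=\big(r(s-1)+r(s)\big)^2+\varepsilon\big(r(s-1)^2+r(s)^2\big).$$
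The off-diagonal entry of $H^n$ is positive. Finally, $\|H^s\|_2\le1/(4\varepsilon)$ for all $s$, and $\|H\|_2\le1/(2\varepsilon)$.

It follows from (A2) and the Cauchy–Schwarz inequality that
$$\|w\|_\infty\le\sqrt n\,\|w\|_A. \tag{2.2}$$
It follows from (A3) that, for $s\le n-1$,
$$\langle r,H^sr\rangle\ge\frac{(r(s-1)+r(s))^2}{8\varepsilon},\qquad (H^sr)(s)=\frac{r(s-1)+(1+\varepsilon)r(s)}{4\varepsilon(2+\varepsilon)}. \tag{2.3}$$
Note that $H^sr\in W_s$. Hence $W_{s-1}$ and $H^sr$ together span $W_s$ whenever $(H^sr)(s)\ne0$.

Let $y_J$ be the $A$-orthogonal projection of $A^{-1}g$ onto $W_J$. Define a positive increasing vector $\varphi$ by
$$\varphi(1)=1,\qquad\varphi(p+1)=\varphi(p)+\kappa+2\varepsilon\sum_{k\le p}\varphi(k).$$

**Lemma 2.1.** *Let $g\in W_p$.*

1. *For every selection, $V_i\subset W_{p+2i-1}$. If the chain is one block of a block diagonal problem, the same holds for the components of $V_i$ in that block.*
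2. *If $p\le J<n$, then $g-Ay_J=\dfrac{\langle g,\varphi\rangle}{\varphi(J+1)}\,e_{J+1}$.*

*Proof.* Item 1 holds because $A$ and all the $H^s$ are tridiagonal.

For item 2, let $\varphi^K$ be $\varphi$ with its entries beyond $K$ set to zero. The first $n-1$ entries of $A\varphi$ vanish, so $A\varphi^K=\varphi(K+1)e_K-\varphi(K)e_{K+1}$ for $K<n$. The $\varphi^K$ are therefore $A$-orthogonal, with $\|\varphi^K\|_A^2=\varphi(K)\varphi(K+1)$, and
$$y_J=\sum_{K=1}^J\frac{\langle g,\varphi^K\rangle}{\varphi(K)\varphi(K+1)}\,\varphi^K. \tag{2.4}$$
The residual lies in $W_{J+1}$ and is orthogonal to $W_J$. Its entry $J+1$ equals $y_J(J)$, which is read from (2.4). □

### 2.3. A slowly moving front

In this subsection $\varepsilon\le n^{-2}$. For the load $e_2$, let $\bar x_*=A^{-1}e_2$ and define reference iterates as follows: $\bar x_0=0$, $\bar x_1$ is the first PPCG iterate, and $\bar x_i=y_{2i+1}$ for $i\ge2$. Let $\bar r_i=e_2-A\bar x_i$. The *front* is the set of subdomains
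$$F_1=\{1,\dots,5\},\qquad F_i=\{2i+2,\,2i+3\}\quad(i\ge2).$$

**Lemma 2.2.** *The following hold for $1\le i\le T$.*

1. *$\bar r_i\in W_{2i+2}$, $\|\bar r_i\|_\infty\le1$, and $|\bar r_i(s-1)+\bar r_i(s)|\ge0.32$ for $s\in F_i$. If $i\ge2$, then $\bar r_i$ is a multiple of $e_{2i+2}$.*
2. *$\|\bar x_i-\bar x_{i-1}\|_A\le2$ and $(\bar x_i-\bar x_{i-1})(1)\ge0.66$.*
3. *$\|\bar x_*\|_A^2\ge n/3$, and $\|\bar x_*-w\|_A^2\ge\frac25\|\bar x_*\|_A^2$ for all $w\in W_{2T+1}$.*

*Proof.* Let $z=4\varepsilon(2+\varepsilon)He_2=(1,\,2+2\varepsilon,\,1,\,0,\dots)$. Then
$$Az=(\kappa-1,\ 2+8\varepsilon+4\varepsilon^2,\ 0,\ -1,\ 0,\dots),\qquad 3\le\|z\|_A^2\le3.006 .$$
So $\bar x_1=\alpha z$ with $\alpha=(2+2\varepsilon)/\|z\|_A^2\in[0.665,0.667]$. Each entry of $\bar r_1$ is within $0.006$ of the corresponding entry of $(\frac23,-\frac13,0,\frac23,0,\dots)$. This gives items 1 and 2 for $i=1$.

By induction, $\varphi(p)\le3/2$ for $p\le n/4$, since in that range the increments are at most $1/n+1/n^2+3p/n^2\le2/n$. This range contains $2T+2$. For $i\ge2$, Lemma 2.1 gives $\bar r_i=\rho_ie_{2i+2}$ with $\rho_i=\varphi(2)/\varphi(2i+2)\in[2/3,1]$, which proves item 1.

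In (2.4) the term $K=1$ vanishes. Each term with $2\le K\le2T+1$ has $A$-norm at most $1$ and first entry at least $4/9$. This proves item 2 for $i\ge3$. For $i=2$, the vector $\bar x_1$ is an $A$-orthogonal projection of $y_5$. Hence $\|y_5-\bar x_1\|_A\le\|y_5\|_A\le2$, and the first entry of $y_5-\bar x_1$ is at least $16/9-0.667$.

Finally, the vector $v(p)=(n+1-p)/n$ has $\|v\|_A^2\le2.7/n$, so $\|\bar x_*\|_A^2\ge v(2)^2/\|v\|_A^2\ge n/3$. Since $\|y_{2T+1}\|_A^2\le2T=n/5$, item 3 follows from Pythagoras' theorem. □

By Lemmas 2.1 and 2.2, every selection converges slowly for the load $e_2$. The next lemma, taken with $p=n$, shows how fragile this is: for almost every load, the simultaneous algorithm is exact after two iterations.

**Lemma 2.3.** *Let $2\le p\le n$, and let $r_1$ be the residual after one PPCG step. For almost every $g\in W_p$,*
$$(H^sr_1)(s)\ne0\quad\text{for all }s\le\min(p+3,n). \tag{2.5}$$
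*In that case these contributions $H^sr_1$ span $W_{p+3}$.*

*Proof.* Each quantity in (2.5) is a rational function of $g$, so it suffices to find, for each $s$, one load at which it is nonzero. For $s\le5$ take $g=e_2$, and use (2.3) and Lemma 2.2. For $s\ge6$ take $g=e_{s-3}$. The last nonzero entry of $r_1$ is then at $s-1$, and the off-diagonal entry of $H^s$ is nonzero. □

## 3. First main result: A lower bound for every selection

### 3.1. Presentation of the problem

Consider $-\operatorname{div}(c\nabla u)=f$ in $(0,N)\times(0,1)$, with $u=0$ on the side $x=N$ and homogeneous Neumann conditions elsewhere. The coefficient is $c=1$ for $1/3<y<2/3$, and $c=\omega$ in the two outer layers. The mesh consists of squares of side $1/\ell$, each cut along a diagonal, and $\mathbb P_1$ elements are used. The subdomains are the $N$ unit squares. There are $n=N-1$ interfaces.

**Theorem 3.1.** *Let $n$ satisfy (A1), let $\omega\ge18n^2$, and let $\ell\ge2n^2$ be a multiple of $3$.*

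1. *For any threshold in $[8n^{-2},1]$, GenEO selects at most two vectors per subdomain. PPCG with this coarse space satisfies $\|\mathbf x_*-\mathbf x_i\|_{\mathbf A}\le2\cdot10^{-i}\|\mathbf x_*-\mathbf x_0\|_{\mathbf A}$ for every $\mathbf b$.*

*With the natural coarse space, there is a nonempty open set of right-hand sides $\mathbf b$ on which both of the following hold.*

2. *For every selection, Algorithm 1 satisfies*
$$\|\mathbf x_*-\mathbf x_i\|_{\mathbf A}>\tfrac12\|\mathbf x_*-\mathbf x_0\|_{\mathbf A}\qquad\text{for all }i\le T=(N-1)/10 .$$
3. *For every $\tau\ge400n^{-2}$, the global algorithm finds $t_{i-1}<\tau$ for $i=1,\dots,T$, and $\dim V_T\ge N^2/30$.*

The open set does not depend on the selection. Item 2 therefore covers randomized tests and tests that know the exact solution.

### 3.2. Separation of variables

**Lemma 3.2.** *After a change of basis on each interface, the BDD problem is block diagonal, with blocks $k=0,\dots,\ell$ of size $n$. Block $0$ is the natural coarse space. Block $k\ge1$ is a chain $A(\varepsilon_k)$, $H^s(\varepsilon_k)$, where*
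$$0<\varepsilon_1\le n^{-2},\qquad 9/2\le\varepsilon_2<\dots<\varepsilon_\ell .$$
*After multiplication by $\varepsilon(1+\varepsilon)(2+\varepsilon)$, the matrix functions $A(\varepsilon)$ and $H^s(\varepsilon)$ are polynomials of degree at most $4$.*

*Proof.* The stiffness matrix of a subdomain is $K_x\otimes M_y+M_x\otimes K_y$. The factors are one-dimensional stiffness and lumped mass matrices, and those in $y$ are weighted by $c$. The pencil $(K_y,M_y)$ is irreducible and tridiagonal, so it has simple eigenvalues $0=\mu_0<\dots<\mu_\ell$. In an $M_y$-orthonormal eigenbasis the stiffness matrix splits into the blocks $K_x+\mu_kM_x$.

Let $\cosh\vartheta_k=1+\mu_k/(2\ell^2)$. For $k\geq1$, the interior equations of block $k$ are solved by the sequences $\sinh(j\vartheta_k)$ and $\sinh((\ell-j)\vartheta_k)$. The Schur complement on the two endpoints is therefore a positive multiple of
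$$\begin{pmatrix}1+\varepsilon_k&-1\\-1&1+\varepsilon_k\end{pmatrix},\qquad 1+\varepsilon_k=\cosh(\ell\vartheta_k).$$
The same holds for $k=0$, with $\varepsilon_0=0$. Rescale each basis vector so that the multiple is $1$. The Schur complements of the first and last subdomains are then $\varepsilon_k(2+\varepsilon_k)/(1+\varepsilon_k)$ and $1+\varepsilon_k$. All weights equal $1/2$, and all local Schur complements are at least $\varepsilon_kI$. This gives (A2) and (A3), with $\kappa=\varepsilon_k/(1+\varepsilon_k)$ and $\kappa'=0$, and also the statement on degrees. The local kernels contribute $e_1,\ e_1+e_2,\ \dots,\ e_{n-1}+e_n$ in block $0$, and these span that block.

It remains to locate the $\varepsilon_k$, which increase strictly and satisfy $\mu_k/2\le\varepsilon_k\le\cosh\sqrt{\mu_k}-1$. The function equal to $\pm1$ on the outer layers and linear in between is $M_y$-orthogonal to the constants. It shows that $\mu_1\le18/\omega\le n^{-2}$, so $\varepsilon_1\le n^{-2}$. If $\psi$ vanishes at $y=1/3$ and $y=2/3$, then $\max\psi^2\le\frac13\int\psi'^2$ on each layer. Hence $\mu_2\ge9$ by the minimax principle. □

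*Proof of Theorem 3.1, item 1.* Problem (2.1) splits into the same blocks. For $k\ge2$ its Rayleigh quotient is at least $4\varepsilon_k/(3+2\varepsilon_k)>1$, so nothing is selected.

Let $k\in\{0,1\}$. For $s\ge2$ the vector $e_{s-1}$ has quotient at least $2$, and subdomain $1$ has one unknown per block. So at most one vector is selected per subdomain and block. For $s\le n$ the constant vector has quotient at most $8\varepsilon_k\le8n^{-2}$. One vector is therefore selected, and its entry $s$ is nonzero because it is not a multiple of $e_{s-1}$. Thus the GenEO space is the sum of blocks $0$ and $1$.

On the other blocks the eigenvalues are at most $\|H\|_2\|A\|_2\le(4+2\varepsilon_k)/(2\varepsilon_k)\le13/9$. Finally, $(\sqrt{13}-3)/(\sqrt{13}+3)<1/10$. □

Block $0$ is solved exactly by the coarse correction and is now discarded. A load is written $g=(g_1,d)$, where $d=(g_2,\dots,g_\ell)$. In the rest of this section, $A$ and $H^s$ without an argument denote the block diagonal matrices.

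### 3.3. Continuity of the iterates

Lemmas 2.1 and 2.2 give slow convergence when $g_1=e_2$ and $d$ is small. To obtain an open set, one such load must be found at which the iterates are continuous in all of $g$, including $g_1$. The idea is that the algorithm sees $g$ only through finitely many moments, and that $d$ alone can move these moments in every direction.

A *word of length* $m$ is a product $X=H^{s_1}AH^{s_2}A\cdots AH^{s_m}$. Let $\mathcal F$ be the finite-dimensional space spanned by the matrix functions $\varepsilon\mapsto X(\varepsilon)+X(\varepsilon)^\top$, for all words of length at most $2T$. The *moment functional* $\Lambda_g\in\mathcal F^*$ of a load is
$$\Lambda_g(F)=\sum_{k=1}^\ell\langle g_k,F(\varepsilon_k)g_k\rangle .$$

**Lemma 3.3.** *For each fixed selection $(\mathcal S_0,\dots,\mathcal S_{T-1})$ there is a nonzero polynomial $P$ on $\mathcal F^*$ with the following property. Wherever $P(\Lambda_g)\ne0$,*
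$$x_i=\sum_Xc_{i,X}(\Lambda_g)\,Xg\qquad(i\le T). \tag{3.1}$$
*The sum is over words of length at most $i$, and the $c_{i,X}$ are rational functions whose denominators divide a power of $P$. In particular, $x_1,\dots,x_T$ are continuous on this open set of loads.*

*Proof.* Start with $P=1$ and $x_0=0$. Assume (3.1) up to some $i<T$. The vectors that generate $V_{i+1}$ then have the same form, with words of length at most $i+1$. Their Gram matrix $G$ in the $A$-inner product, and their inner products with $g$, involve only words of length at most $2T$. They are therefore rational functions of $\Lambda_g$.

Let $\nu$ be the rank of $G$ over the field of rational functions. Since $G$ is symmetric, it has a principal minor of order $\nu$ that is not identically zero. Multiply $P$ by the numerator of this minor. Where the new polynomial does not vanish, $G$ has rank exactly $\nu$, and the corresponding generators form a basis of $V_{i+1}$. Cramer's rule for the Galerkin system in this basis gives (3.1) for $i+1$. □

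**Lemma 3.4.** *Let $P$ be a nonzero polynomial on $\mathcal F^*$ and let $g_1\in\mathbb R^n$. There is a scalar $\zeta\ne0$ such that $P(\Lambda_{\zeta(g_1,d)})\ne0$ for a dense set of $d$.*

*Proof.* A word of length at most $2T$ has fewer than $4T$ factors. By Lemma 3.2, for $F\in\mathcal F$ the entries of $(\varepsilon(1+\varepsilon)(2+\varepsilon))^{4T}F(\varepsilon)$ are polynomials of degree less than $16T$. Since $\ell-1\ge16Tn$, there is a $d^\circ=(g_2^\circ,\dots,g_\ell^\circ)$ in which each unit vector $e_p$ occurs at least $16T$ times.

The derivative of $d\mapsto\Lambda_{(0,d)}$ at $d^\circ$ is onto $\mathcal F^*$. Indeed, if $F\in\mathcal F$ is annihilated by its range, then $F(\varepsilon_k)g_k^\circ=0$ for all $k\ge2$. Each column of $F$ then vanishes at $16T$ distinct points, so $F=0$.

The image of this map thus contains an open set, on which $P$ cannot vanish identically. Consequently the polynomial $(\zeta,d')\mapsto P(\Lambda_{(\zeta g_1,d')})$ is nonzero. Fix $\zeta\ne0$ for which it is a nonzero polynomial in $d'$, and put $d=d'/\zeta$. □

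The next lemma identifies the iterates of the simultaneous algorithm for small $d$. The vectors $\varphi$ and $y_J$ refer to block $1$.

**Lemma 3.5.** *Let $g_1\in W_p$ satisfy (2.5) and $\langle g_1,\varphi\rangle\ne0$. Apply the simultaneous algorithm to $(g_1,d)$ and let $d\to0$. Then $x_1$ converges to its value at $d=0$, and $x_i\to(y_{p+2i-1},0)$ for all $i\ge2$ with $p+2i-1\le n$.*

*Proof.* The first iterate is continuous at every nonzero load. Let $J=p+2i-1$. It is shown by induction that $V_i$ contains vectors converging to a basis of $W_J\times\{0\}$. For $i=2$ this follows from (2.5).

Assume it for $i$. Write $x_i=(u_i,v_i)$ and $x_*=(u_*,v_*)$, with $u_i$ and $u_*$ in block $1$. By the minimization property, $\limsup\|x_*-x_i\|_A\le\|u_*-y_J\|_A$. By Lemma 2.1, $u_i\in W_J$, so
$$\|x_*-x_i\|_A^2=\|u_*-y_J\|_A^2+\|y_J-u_i\|_A^2+\|v_*-v_i\|_A^2 .$$
Since $v_*\to0$, it follows that $x_i\to(y_J,0)$.

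If $J+2\le n$, then $r_i$ tends to a nonzero multiple of $(e_{J+1},0)$. The limits of $H^{J+1}r_i$ and $H^{J+2}r_i$ extend the basis to one of $W_{J+2}\times\{0\}$, which completes the induction. □

### 3.4. Proof of the lower bound

*Proof of Theorem 3.1, items 2 and 3.* For a fixed selection, multiplying $g$ by $\zeta\neq0$ multiplies all iterates by $\zeta$. The factor $\zeta$ in Lemma 3.4 therefore has no effect on relative errors, tests or dimensions.

*Nonzero contributions.* Consider the simultaneous algorithm, and let $1\le j<T$ and $2T\le s\le n$. By (3.1), $\langle r_j,H^sr_j\rangle=R_{j,s}(\Lambda_g)$ for a rational function $R_{j,s}$. This function is not identically zero. To see this, put $p=s-2j\ge2$ and use Lemma 2.3 to choose $g_1$ as in Lemma 3.5. As $d\to0$, the vector $H^sr_j$ has a nonzero limit. For $j=1$ this follows from (2.5). For $j\ge2$ it holds because $r_j$ tends to a nonzero multiple of $(e_s,0)$. By Lemma 3.4, the limit can be taken through loads at which (3.1) is valid.

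*Choice of the open set.* There are finitely many selections of length $T$. Let $P$ be the product of their polynomials from Lemma 3.3 and of the numerators of the $R_{j,s}$. Apply Lemma 3.4 with $g_1=e_2$. It gives a load $g^\circ=\zeta(e_2,d)$ with $P(\Lambda_{g^\circ})\ne0$ and $d$ as small as desired. For small $d$, two families of strict inequalities hold at $g^\circ$.

First, for any selection and $i\le T$, the component of $x_i$ in block $1$ lies in $W_{2T+1}$. By item 3 of Lemma 2.2,
$$\|x_*-x_i\|_A>\tfrac12\|x_*\|_A. \tag{3.2}$$

Second, the load $e_2$ satisfies the hypotheses of Lemma 3.5 with $p=2$. The simultaneous iterates are thus close to $\zeta(\bar x_i,0)$. By (2.3) and Lemma 2.2, the limit of $t_{i-1}$ as $d\to0$ is at most $32\varepsilon_1/0.32^2$. Hence
$$t_{i-1}<400n^{-2}\qquad(1\le i\le T). \tag{3.3}$$

By Lemma 3.3, the finitely many inequalities (3.2) and (3.3), and $P(\Lambda_g)\ne0$, persist in a neighborhood of $g^\circ$. The required open set is its preimage under the linear surjection $\mathbf b\mapsto g$. Since $\|x_*\|_A=\|\mathbf x_*-\mathbf x_0\|_{\mathbf A}$, item 2 is (3.2).

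*Dimension.* By (3.3), the global algorithm coincides with the simultaneous one up to iteration $T$. If $1\le j<k<T$, then $H^sr_j\in V_k$, so $\langle r_k,H^sr_j\rangle=0$. For $2T\le s\le n$ one also has $\langle r_j,H^sr_j\rangle\ne0$. Therefore $H^sr_1,\dots,H^sr_{T-1}$ are linearly independent. Contributions from different even $s$ have disjoint supports, so
$$\dim V_T\ge(2n/5+1)(T-1)\ge N^2/30 .\qquad\square$$

*Remark 1.* The order $N$ is sharp for this problem. At most $n$ eigenvalues exceed $13/9$. By the usual treatment of large outliers [1], PPCG with the natural coarse space has relative error at most $2\cdot10^{-i}$ after $n+i$ iterations. In particular it halves the error within $N$ iterations. On the open set, the best selection improves on this by at most a factor of ten.

## 4. Second main result: The local test against the global test

### 4.1. Presentation of the problem

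The two outer layers are now replaced by two rails, and the middle layer by weak rungs. A *station* is a pair of nodes with potentials $(u,v)$. A *cell* joins two stations and has energy
$$\tfrac12(u_+-u_-)^2+\tfrac12(v_+-v_-)^2+\tfrac\varepsilon4\big[(v_--u_-)^2+(v_+-u_+)^2\big],\qquad\varepsilon=n^{-2}.$$
The subdomains are $N=n+2$ identical cells. For $s\le n+1$, cell $s$ joins stations $s-1$ and $s$. Cell $n+2$ joins station $n$ to an additional free station. The Dirichlet conditions are
$$u(0)=0,\qquad u(n+1)=v(n+1)=0 .$$
The interface consists of the $2n$ nodes of stations $1,\dots,n$.

Let $m=(u+v)/2$ and $w=(v-u)/2$. Let $\beta=n^{-3}$ and $q=n/2$. The reference load $\bar{\mathbf b}$ is the functional $w(2)+\beta\,w(q)$. It is a dipole near the left end plus a weak dipole in the middle.

**Theorem 4.1.** *Let $n$ satisfy (A1) and let $400n^{-2}\le\tau\le n/40$. Let $\mathcal B$ be the ball $\|\mathbf b-\bar{\mathbf b}\|_1\le n^{-6}/2$ in the nodal basis.*

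1. *For every $\mathbf b\in\mathcal B$, the local algorithm satisfies*
$$\|\mathbf x_*-\mathbf x_i\|_{\mathbf A}>\tfrac12\|\mathbf x_*-\mathbf x_0\|_{\mathbf A}\qquad\text{for all }i\le T=(N-2)/10 .$$
2. *For almost every $\mathbf b\in\mathcal B$, the global algorithm returns $\mathbf x_2=\mathbf x_*$.*

The range of thresholds always contains $\tau=0.1$.

### 4.2. The effect of the coarse correction

**Lemma 4.2.** *Modulo the natural coarse space, the problem is a chain with parameter $\varepsilon$ in the unknown $w$. For every selection,*
$$\|\mathbf x_i-\mathbf x_{i-1}\|_{\mathbf A^s}\ge\frac{0.98}{n}\,\big|(x_i-x_{i-1})(1)\big|\qquad(2\le s\le n+1), \tag{4.1}$$
*where $x_i$ is the $w$-component of $\mathbf x_i$. If $\mathbf b\in\mathcal B$, the load of the chain is*
$$g=e_2+f,\qquad f=\beta e_q+\xi,\qquad\|\xi\|_1\le\beta^2. \tag{4.2}$$

*Proof.* The energy of a cell is $(m_+-m_-)^2+(w_+-w_-)^2+\varepsilon(w_-^2+w_+^2)$. The floating cells are $2,\dots,n$ and $n+2$. Their weighted kernel vectors form a triangular basis of $\{w=0\}$, which is thus the coarse space. All errors and steps are $\mathbf A$-orthogonal to it. Their $m$-component therefore minimizes the energy for their given $w$-component.

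After elimination of $v(0)$, the terms that contain $m$ are
$$\tfrac12\big(m(1)-w(1)\big)^2+\gamma\big(m(1)+w(1)\big)^2+\sum_{p=1}^n\big(m(p+1)-m(p)\big)^2,\qquad\gamma=\frac{\varepsilon}{4+2\varepsilon}.$$
The minimizer is
$$m(p)=\theta\,w(1)\,\frac{n+1-p}{n},\qquad\theta=\frac{1-2\gamma}{1+2\gamma+2/n}\in[0.98,1].$$
This proves (4.1). The minimum is $\kappa w(1)^2$, and replacing $\theta$ by $1$ shows that $\kappa\le4\gamma+1/n\le\varepsilon+1/n$. Cell $n+2$ contributes $\kappa'=\varepsilon(2+\varepsilon)/(1+\varepsilon)$. Hence (A2) holds.

Residuals have no $m$-component. The $w$-component of $\mathbf H^s\mathbf r$ is thus obtained by inverting the local energy after minimizing it over $m$ and the interior unknowns. These local matrices are $\varepsilon(2+\varepsilon)/(1+\varepsilon)$ for cells $1$ and $n+2$, $1+\varepsilon$ for cell $n+1$, and $\left(\begin{smallmatrix}1+\varepsilon&-1\\-1&1+\varepsilon\end{smallmatrix}\right)$ otherwise. The weights are $1/3$ at station $n$ and $1/2$ elsewhere. This gives (A3).

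Finally, the minimizing extension of $w$ has nodal values at most $2\|w\|_\infty$ in modulus. So $\|\xi\|_1\le2\|\mathbf b-\bar{\mathbf b}\|_1\le\beta^2$. □

Inequality (4.1) is what misleads the local test. Any progress at the left end changes the current through the whole ladder. Distant subdomains then record a step that is large compared with their residual, and they are not selected.

Their contributions still enter through the sum $Hr_i$. The weak dipole serves to make this direction useless at the front. Let $C_i$ be the space of all $w\in\mathbb R^n$ for which there are coefficients $c_k$ with
$$w(p)=\sum_{|k|\le2i-1}c_k\,f(p-k)\qquad\text{for }2i+2\le p\le n-2i. \tag{4.3}$$

**Lemma 4.3.** *Assume (4.2). Then $Hg\in C_1$. For $1\le i<T$, the space $C_{i+1}$ contains $C_i$, $W_{2i+3}$, $e_n$, and $H(g-Aw)$ for all $w\in C_i$. For $1\le i\le T$,*
$$|w(2i+2)|\le\frac{\beta}{1-\beta}\,\|w\|_\infty\qquad\text{for all }w\in C_i. \tag{4.4}$$

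*Proof.* In rows $2,\dots,n-2$, both $A$ and $H$ are three-point convolutions, and $g(p)=f(p)$ for $p\ge3$. Each multiplication by $A$ or $H$ shortens the window in (4.3) by one at each end and widens the range of $k$ by one on each side. The vectors in $W_{2i+3}$ and $e_n$ vanish on the window of $C_{i+1}$. This proves the inclusions.

Let $k_*$ maximize $|c_k|$. For $p=2i+2$, the indices $p-k$ are at most $4T+1<q$. Hence $|w(2i+2)|\le\beta^2|c_{k_*}|$. The index $q+k_*$ lies between $3n/10$ and $7n/10$, so it belongs to the window. Hence $|w(q+k_*)|\ge(\beta-\beta^2)|c_{k_*}|$, and (4.4) follows. □

### 4.3. Convergence of the two algorithms

*Proof of Theorem 4.1.* For the local algorithm, three statements are proven together by induction on $i=1,\dots,T$.

(a) $V_i\subset C_i$, and $W_{2i+1}\subset V_i$ if $i\ge2$.

(b) $\|x_i-\bar x_i\|_A\le3\beta\sqrt n$.

(c) For each $s\in F_i$, the contribution $H^sr_i$ is selected and $(H^sr_i)(s)\ne0$. No nonzero contribution with $2i+4\le s\le n+1$ is selected.

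The bounds $\|A\|_2^{1/2}\le2.01$ and $\|f\|_1\le1.01\beta$ are used throughout.

*Proof of (a) and (b) for $i=1$.* Statement (a) is in Lemma 4.3. Let $z$ and $\alpha$ be as in the proof of Lemma 2.2, and let $z'=4\varepsilon(2+\varepsilon)Hg$. By (A3), $\|z'-z\|_2\le4.1\beta$, so $\|z'-z\|_A\le9\beta$. One has $x_1=\alpha'z'$ with $\alpha'=\langle g,z'\rangle/\|z'\|_A^2$. This numerator and denominator differ from those of $\alpha$ by at most $7\beta$ and $32\beta$. Hence $|\alpha'-\alpha|\le10\beta$ and $\|x_1-\bar x_1\|_A\le24\beta\le3\beta\sqrt n$.

*Proof that (a) implies (b) for $i\ge2$.* By (a), $\delta=x_i-\bar x_i$ belongs to $V_i\subset C_i$. Galerkin orthogonality, Lemma 2.2, (4.4) and (2.2) give
$$\|\delta\|_A^2=\langle\bar r_i+f,\delta\rangle\le|\delta(2i+2)|+\|f\|_1\|\delta\|_\infty\le3\beta\|\delta\|_\infty\le3\beta\sqrt n\,\|\delta\|_A .$$

*Proof that (b) for $i-1$ and $i$ implies (c).* Statement (b) is trivial for the index $0$. Since $r_i-\bar r_i=f-A(x_i-\bar x_i)$,
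$$\|r_i-\bar r_i\|_2\le7\beta\sqrt n=7n^{-5/2}. \tag{4.5}$$
By Lemma 2.2 and (2.2),
$$\|x_i-x_{i-1}\|_A^2\le4.1,\qquad(x_i-x_{i-1})(1)\ge0.65 .$$

Let $s\in F_i$. Then $|r_i(s-1)+r_i(s)|\ge0.3$ and $|r_i(s)|\le2$. So (2.3) gives $(H^sr_i)(s)\ne0$ and
$$\max(t_{i-1},t^s_{i-1})\le\frac{4.1\cdot8\varepsilon}{0.09}<400n^{-2}\le\tau. \tag{4.6}$$

Let $2i+4\le s\le n+1$. Then $H^s\bar r_i=0$, so (A3) and (4.5) give $\langle r_i,H^sr_i\rangle\le\frac{49}4n^{-3}$. By (4.1), the numerator of $t^s_{i-1}$ is at least $0.4n^{-2}$. Thus either $H^sr_i=0$ or $t^s_{i-1}>n/40\ge\tau$.

*Proof that (a) and (c) imply (a) for $i+1$.* Besides $Hr_i$, every selected vector lies in $W_{2i+3}$ or, for $s=n+2$, is a multiple of $e_n$. Lemma 4.3 gives $V_{i+1}\subset C_{i+1}$. If $i=1$, the contributions from $F_1$ span $W_5$. If $i\ge2$, those from $F_i$ complete $W_{2i+1}$ to $W_{2i+3}$. The induction is complete.

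*Proof of item 1.* By (2.2), $\|x_*-\bar x_*\|_A\le\sqrt n\|f\|_1\le2\beta\sqrt n$. Statement (b) and item 3 of Lemma 2.2 yield
$$\frac{\|\mathbf x_*-\mathbf x_i\|_{\mathbf A}}{\|\mathbf x_*-\mathbf x_0\|_{\mathbf A}}=\frac{\|x_*-x_i\|_A}{\|x_*\|_A}\ge\frac{0.63\|\bar x_*\|_A-5\beta\sqrt n}{\|\bar x_*\|_A+2\beta\sqrt n}>\frac12 .$$

*Proof of item 2.* The two algorithms have the same first iterate, so $t_0<\tau$ by (4.6). The global algorithm therefore selects every $H^sr_1$. By Lemma 2.3 with $p=n$, these vectors span $\mathbb R^n$ for almost every $g$. The map $\mathbf b\mapsto g$ is linear and onto, so $\mathbf x_2=\mathbf x_*$ for almost every $\mathbf b\in\mathcal B$. □

**Corollary 4.4.** *Let $n$ and $\tau$ be as in Theorem 4.1. Let $\mathbf b=\bar{\mathbf b}+n^{-8}\boldsymbol\eta$, where $\boldsymbol\eta$ is a standard Gaussian vector in $\mathbb R^{2n}$. With probability at least $1-e^{-n}$, the global algorithm is exact after two iterations, while the local algorithm has not halved the error after $n/10$ iterations.*

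*Proof.* If $\|\boldsymbol\eta\|_\infty\le n/4$, then $\mathbf b\in\mathcal B$. This fails with probability at most $4ne^{-n^2/32}\le e^{-n}$. □

*Remark 2.* The cost measure in [12] is the number of local solves. Each iteration applies all $N$ local preconditioners, so the local algorithm performs at least $N(N-2)/10$ solves here. Two iterations of the global algorithm, implemented as in [12, Algorithm 4], cost $O(N)$ solves. The order of the gap in iterations is sharp for this problem, because the local algorithm, like PPCG, terminates within $n$ iterations.

## 5. Conclusion and perspectives

Two limits on the theory of adaptive multipreconditioning have been established. A bounded number of GenEO vectors per subdomain does not imply a bounded number of iterations, whatever test selects the contributions, even after excluding a null set of right-hand sides. Moreover, the local $\tau$-test can be slower than the global one by a factor of order $N$, even for randomly perturbed data.

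Some questions remain open. The size of the open set in Theorem 3.1 has not been estimated and may be very small. The results therefore do not exclude a scalable bound for the global algorithm under random perturbations of inverse polynomial size. They also do not cover rounding errors, or methods that add directions of another kind, such as random or recycled vectors.
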